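# What factor profiling leaves behind: A reflection law for variable screening under multicollinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor profiling and preconditioning are used, separately or together, to decorrelate predictors before screening. We ask what correlation remains when the factor strengths are unrestricted. Consider a Gaussian $n\times p$ design $X$ with $\log p=o(n)$, whose covariance $\Sigma$ has eigenvalues $l_1\ge\dots\ge l_p$. Suppose that, for some $k=o(n)$, $l_{k+1}$ is negligible compared with $\tau=(n^{-1}\sum_{j>k}l_j^2)^{1/2}$, which forces $p/n\to\infty$. We prove that profiling out between $k$ and $o(n)$ principal components, with or without preconditioning, gives predictors whose correlations are uniformly close to those of $\min(\Sigma,\tau^2\Sigma^{-1})$. The spectrum is thus reflected at $\tau$. Under white idiosyncratic noise, a factor shared equally by $g\ge2$ predictors is removed at every strength by preconditioning alone if and only if $g\gg p/n$, and by profiling if and only if $g\gg\sqrt{p/n}$. No positive semidefinite weight matrix computed from $XX^T$ improves the latter order. Signed weights reach $g\gg\sqrt{p/n}/\log^2n$ when $k$ and the idiosyncratic variance are known and $p/n$ and $n/(k+\log p)$ grow at least polynomially.

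**KEYWORDS** high dimensionality, multicollinearity, preconditioning, profiling, screening, spiked population model, weak factors

## 1 | INTRODUCTION

When predictors greatly outnumber observations, a regression analysis often starts by ranking them. Sure independence screening (SIS; Fan & Lv, 2008) ranks by marginal association, and so confuses a relevant predictor with its correlated neighbours. Two remedies act on the rows of the design. Profiled independence screening (PIS; Wang, 2012) projects out leading principal components. Preconditioning (Jia & Rohe, 2012; Wang & Leng, 2016) equalizes the singular values. Zhao et al. (2020) combined the two in preconditioned PIS (PPIS), and closed by discussing whether both steps are needed.

The benefit of either step depends on the factor being removed. Take $p/n=10^4$ and a group of predictors with pairwise correlation 0.5. For a group of 1,000, the formulas proved below leave a correlation of 0.476 after preconditioning and 0.009 after profiling. For a group of 100, both leave about 0.5. This suggests two questions. *What is the covariance of the profiled predictors when the factors have arbitrary strengths? How many predictors must share a factor before it can be removed?*

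Existing guarantees for factor adjustment proceed by estimating the factors. They assume that the factors are pervasive (Fan et al., 2013; Fan et al., 2020), or weaker but still consistently estimable (Bai & Ng, 2023). Spectral transformations have also been analysed under dense confounding (Ćevid et al., 2020), and Nouraie and Muller (2026) study the algebraic trade-offs of exact decorrelation. These results do not describe what is left of a factor near the detection threshold, which turns out to be the worst case.

In this article, we show that profiling replaces each population eigenvalue $l$ by $\min(l,\tau^2/l)$. The design is Gaussian, $\log p=o(n)$, and all but $o(n)$ eigenvalues must be negligible compared with $\tau$. We need no eigengap, no upper bound on the eigenvalues and no assumption on the eigenvectors. The law gives the limit of every PPIS score and, in the white-noise spiked model, sharp conditions for success. It also shows that Theorems 1 and 2 of Zhao et al. (2020) need an additional assumption. Finally, we prove that the order attained by profiling is optimal among positive semidefinite weights based on $XX^T$, and that signed weights can improve it.

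The closest results come from random matrix theory. The threshold and eigenvector overlaps for finitely many spikes are classical (Baik & Silverstein, 2006; Paul, 2007), and Feldman (2023) treats diverging aspect ratios. The one-spike measure in Equation (7) is known (see Noiry, 2021), so the reflection of a single spike is implicit in that literature. The anisotropic laws of Bloemendal et al. (2016) and Knowles and Yin (2017) give much finer rates, but take $p$ polynomial in $n$, with either finitely many spikes over a white bulk or a bounded spectrum. Our law holds with *relative* error in every prescribed direction, for a growing number of arbitrarily strong factors, a nonwhite remainder and nearly exponential $p$. The relative error is essential, since a factor of strength $l$ leaves a residue of only $\tau^2/l$. Our proof uses the low-rank resolvent identity familiar from Benaych-Georges and Nadakuditi (2011). The formula for preconditioning alone is a version of that in Dereziński et al. (2020), included for comparison.

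Section 2 states the results, Section 3 works through three examples, and Section 4 concludes. All theorems are proved in the Supporting Information below.

## 2 | THE METHODOLOGY AND THEORY

### 2.1 | Linear regression with profiling and preconditioning

Let $y=X\beta+\varepsilon$, where $X=(x_{(1)},\dots,x_{(p)})\in\mathbf R^{n\times p}$ and $p>n$. Write $X=UDV^T$ with singular values $\mu_1\ge\dots\ge\mu_n$. Let $U_{\rm II}$ and $D_{\rm II}$ be the parts of $U$ and $D$ that remain after the first $d$ singular values are discarded.

For a symmetric weight matrix $W$, define the scores
$$\hat\beta_j=\frac{x_{(j)}^TWy}{x_{(j)}^TWx_{(j)}},\qquad j=1,\dots,p.\tag{1}$$
If $W=F^TF$, these are the SIS scores of $(Fy,FX)$, and $X^TWX$ is the Gram matrix of the transformed predictors. By their correlations we mean the cosines between the columns of $FX$. PIS and PPIS correspond to
$$W_d^{\rm PIS}=n^{-1}U_{\rm II}U_{\rm II}^T,\qquad W_d^{\rm PPIS}=\kappa\,U_{\rm II}D_{\rm II}^{-2}U_{\rm II}^T.\tag{2}$$
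The constant $\kappa$, defined next, affects neither scores nor correlations. Preconditioning alone is $W_0^{\rm PPIS}=\kappa(XX^T)^{-1}$.

### 2.2 | Population model

The rows of $X$ are independent $N(0,\Sigma)$, where $\Sigma=\sum_jl_ju_j^*u_j^{*T}$ and $l_1\ge\dots\ge l_p>0$. All parameters may depend on $n$. For an integer $k\ge0$, put
$$\kappa=\frac1n\sum_{j>k}l_j,\qquad \tau=\Big(\frac1n\sum_{j>k}l_j^2\Big)^{1/2},\qquad \delta=\frac{l_{k+1}}{\tau}+\sqrt{\frac{k+\log p}{n}}.\tag{3}$$
Define
$$A=\sum_j\min\Big(l_j,\frac{\tau^2}{l_j}\Big)u_j^*u_j^{*T},\qquad B=\sum_j\frac{\kappa l_j}{\kappa+l_j}u_j^*u_j^{*T}.\tag{4}$$

An important special case is the spiked model with white noise,
$$\Sigma=I_p+\sum_{r\le k}(l_r-1)u_r^*u_r^{*T},\qquad l_r\ge1.\tag{5}$$
Here $\tau^2=\kappa=(p-k)/n$. We measure the concentration of the loadings by $\nu=\max_j\sum_{r\le k}(u^*_{rj})^2$. A single factor shared equally by $g$ predictors has $\nu=1/g$.

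### 2.3 | The reflection law

Throughout, $\mathcal V$ is any deterministic set of at most $p^3$ nonzero vectors in $\mathbf R^p$. The conditions are listed in Section 2.4.

**Theorem 1.** *Under Conditions 1 and 2, let $W$ be $W_d^{\rm PIS}$ or $W_d^{\rm PPIS}$. Then*
$$\max_{w\in\mathcal V}\Big|\frac{w^TX^TWXw}{w^TAw}-1\Big|=o_p(1),\qquad \max_{i,j}\frac{|(X^TWX)_{ij}-A_{ij}|}{\sqrt{A_{ii}A_{jj}}}=o_p(1).\tag{6}$$
*Under Condition 1, the same statements hold for $W_0^{\rm PPIS}$ with $B$ in place of $A$.*

The profiled predictors are therefore asymptotically uncorrelated exactly when the off-diagonal correlations of $A$ vanish. Preconditioning caps the spectrum at $\kappa$, whereas profiling caps it at $\tau$, and $\tau\le\delta\kappa$. Once enough components have been profiled out, preconditioning has no further first-order effect. For PIS, $X^TWX$ is the principal orthogonal complement of Fan et al. (2013), so Theorem 1 also identifies what that matrix estimates.

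**Theorem 2.** *Under Conditions 1–3, the PIS and PPIS scores satisfy*
$$\max_j\sqrt{A_{jj}}\,\Big|\hat\beta_j-\frac{(A\beta)_j}{A_{jj}}\Big|=o_p\big(\sqrt{\beta^TA\beta}+\sigma\big).$$
*Given $X$, each $\hat\beta_j$ is normal with variance $\{1+o_p(1)\}\sigma^2/(nA_{jj})$, uniformly in $j$. The displayed bound also holds for $W_0^{\rm PPIS}$ with $B$ in place of $A$.*

In model (5), we say that $W$ *succeeds* if
$$\max_{i,j}|(X^TWX-I_p)_{ij}|=o_p(1)\quad\text{and}\quad\max_j|\hat\beta_j-\beta_j|=o_p(1)$$
whenever Condition 3 holds and $\|\beta\|_1+\sigma=O(1)$. Success implies that all relevant predictors are ranked ahead of all irrelevant ones with probability tending to one, provided the nonzero coefficients are bounded away from zero.

**Corollary 1.** *In model (5), assume Condition 1 and let $l_1,\dots,l_k$ be arbitrary.*

*(a) If $\nu=o(\sqrt{n/p})$, then PIS and PPIS succeed under Condition 2.*

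*(b) If $\nu=o(n/p)$, then PPIS also succeeds for every choice $d=d(X)\le k$, including $d=0$.*

Example 1 shows that neither order can be relaxed.

### 2.4 | Conditions and assumptions

**Condition 1:** The design is as in Section 2.2, and $\delta\to0$.

**Condition 2:** The number $d$ of profiled components may depend on $X$. With probability tending to one, $k\le d\le\bar d$ for a deterministic $\bar d=o(n)$.

**Condition 3:** $\beta$ is deterministic, and $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, with $\sigma>0$.

Condition 1 implies $p/n\to\infty$. In model (5), it is equivalent to $p/n\to\infty$ and $k+\log p=o(n)$. It also covers slow decay without any gap. For instance, let $l_j=j^{-\alpha}$ with $0<\alpha<1/2$, $p/n\to\infty$ and $\log p=o(n)$. Then $l_{k+1}^2/\tau^2\asymp(n/k)^{2\alpha}(n/p)^{1-2\alpha}$, which vanishes if $k/n\to0$ slowly enough. Condition 2 requires only an upper bound on the number of factors.

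### 2.5 | Other weightings of the singular directions

Let $H=(n^{-1}XX^T-\kappa I_n)/\tau$, and let $\rho(dx)=(2\pi)^{-1}\sqrt{4-x^2}\,dx$ be the semicircle law on $[-2,2]$. For $t>0$, define
$$\pi_t(f)=\int\frac{t\,f(x)}{1-tx+t^2}\,\rho(dx)+\Big(t-\frac1t\Big)_+f\Big(t+\frac1t\Big),\tag{7}$$
and put $A_f=\tau\sum_j\pi_{l_j/\tau}(f)\,u_j^*u_j^{*T}$.

**Theorem 3.** *Under Condition 1, for each fixed $L$,*
$$\max_{w\in\mathcal V}\sup_f\frac{|n^{-1}w^TX^Tf(H)Xw-w^TA_fw|}{w^TAw}=O_p(\delta^{1/7}),$$
*where $f$ ranges over the 1-Lipschitz functions vanishing outside $[-L,L]$.*

This explains the reflection. Profiling deletes the atom in Equation (7), and the remaining density is unchanged by $t\mapsto1/t$. That density is at least $t/(1+t)^2$, which suggests that nonnegative weights cannot do much better than profiling. The next theorem proves this for one spike, with no regularity assumption on the weights.

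**Theorem 4.** *Assume model (5) with $k=1$, $l=l_1\le p$ and $u=u_1^*$, and Condition 1. Let $W\ne0$ be any positive semidefinite measurable function of $XX^T$.*

*(a) We have $E(X^TWX\mid XX^T)=c_W\{I_p+(a_W-1)uu^T\}$, where $c_W>0$ and, uniformly in $W$,*
$$a_W\ge\{1-o_p(1)\}\frac{l}{(1+l/\tau)^2}\ge\{1-o_p(1)\}\frac14\min\Big(l,\frac{\tau^2}{l}\Big).$$

*(b) Suppose that $l=\tau/4$ and that $u$ equals $g^{-1/2}$ on the first $g$ coordinates, with $2\le g=O(\sqrt{p/n})$. Then the correlation $\hat r$ of the first two transformed predictors satisfies $\liminf E\hat r^2>0$.*

The scores (1) also make sense for indefinite $W$, and then this barrier can be passed. We use polynomial approximation, in the spirit of Kong and Valiant (2018).

**Theorem 5.** *In model (5), suppose that $p\ge n^{1+h}$ and $k+\log p\le n^{1-h}$ for a fixed $h>0$. There is an explicit $f$, depending only on $n$ and $h$, such that $W=n^{-1}f(H)$ succeeds for all factor strengths whenever*
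$$\nu=o\big(\sqrt{n/p}\,\log^2n\big).$$

Forming $H$ uses $k$ and the idiosyncratic variance, which equals one in model (5).

## 3 | EXAMPLES

**Example 1 (A correlated group).** In model (5), let $k=1$ and let $u_1^*$ be spread equally over $g\ge2$ coordinates. By Theorem 1, the correlation within the group is
$$\frac{a-1}{g+a-1}+o_p(1),$$
where $a=\min(l_1,\tau^2/l_1)$ after profiling, and $a=l_1(\kappa+1)/(\kappa+l_1)$ after preconditioning alone.

If $g=O(\sqrt{p/n})$, then $l_1=\tau$ keeps the first correlation away from zero. If $g=O(p/n)$, then $l_1=\kappa$ does the same for the second. By Theorem 2, if one group member is the only relevant predictor and has coefficient one, the other members receive this correlation as their limiting score. Both orders in Corollary 1 are therefore sharp.

**TABLE 1** Values of the limit formulas for $\kappa=\tau^2=10^4$ and original correlation 0.5, that is, $l_1=g+1$

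| Group size $g$ | 10 | 100 | 1,000 | 10,000 | 100,000 |
|---|---|---|---|---|---|
| Preconditioning alone | 0.500 | 0.497 | 0.476 | 0.333 | 0.083 |
| PIS or PPIS | 0.500 | 0.495 | 0.009 | 0.000 | 0.000 |

**Example 2 (The regime of Zhao et al.).** Conditions 1 and 2 of Zhao et al. (2020) impose $l_1=O(n)$, a fixed noise level $\sigma_0^2$, and $\log p\asymp n^h$ with $0<h<1$. Our Condition 1 then holds with $k=0$, and $\tau\gg l_1$. Hence $A=\Sigma$: for fixed $d$, PPIS asymptotically leaves every correlation unchanged.

Their conditions allow a weak spike of fixed size $\omega$ along $(e_1+e_2)/\sqrt2$, with all other spikes vanishing on these two coordinates. The correlation of the first two transformed predictors then tends to $\omega/(\omega+2\sigma_0^2)$. So does $\hat\beta_2$ when $\beta=e_1$. Their Theorems 1 and 2 thus need a further restriction, for example on the eigenvectors.

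**Example 3 (The hidden predictor).** Fix $0<\varphi<1$. Let $\Sigma$ have unit diagonal and off-diagonal entries $\varphi$, except that those in row and column 4 equal $\sqrt\varphi$. In this design of Fan and Lv (2008), predictor 4 can be relevant yet uncorrelated with $y$. Zhao et al. (2020) cite its selection as evidence that profiling is needed.

Assume $p/n\to\infty$, $\log p=o(n)$, Conditions 2 and 3 with $k=1$, fixed $\sigma$, and $\|\beta\|_2=O(1)$. On the span of $e_4$ and the normalized sum of the other coordinate vectors, $\Sigma$ acts as
$$\begin{pmatrix}1&\sqrt{\varphi(p-1)}\\ \sqrt{\varphi(p-1)}&1-\varphi+\varphi(p-1)\end{pmatrix}.$$
Its eigenvalues are $l_1\sim\varphi p$ and $l_p=(1-\varphi)/l_1$. All other eigenvalues equal $1-\varphi$, so $\tau^2\asymp p/n$ and Condition 1 holds. Since $l_1(u^*_{14})^2\le\Sigma_{44}=1$,
$$A_{44}\le\tau^2/l_1^2+l_p=O(1/p).$$
Also $\|A\|=O(1)$, and $A_{jj}\to1-\varphi$ uniformly over $j\ne4$.

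By Theorem 2, $\max_{j\ne4}|\hat\beta_j|=O_p(1)$, while $\hat\beta_4$ is conditionally normal with variance of order at least $p/n$. Hence PIS and PPIS rank predictor 4 first with probability tending to one, **even when $\beta_4=0$**. In this regime, its selection reflects the variance of its score and is not evidence of relevance.

## 4 | CONCLUSION

Under Conditions 1–3, screening after profiling behaves to first order like marginal screening on a design with covariance $\min(\Sigma,\tau^2\Sigma^{-1})$. In the white-noise spiked model, this settles the roles of the two steps of PPIS. Profiling lowers the group size needed to remove a factor from $p/n$ to $\sqrt{p/n}$. Preconditioning protects against choosing too small a $d$ when the loadings are sufficiently spread out.

The results are asymptotic and Gaussian, and we do not claim that the exponent in Theorem 3 is sharp. They exclude $p\asymp n$ and rapidly decaying spectra, which are typical of near-infrared data. Theorem 4 does not cover weights that use individual columns of $X$. We have not proved a lower bound for arbitrary signed weights.

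## SUPPORTING INFORMATION

Below, $C$ and $c$ are positive constants, and "w.h.p." means with probability tending to one. Matrix norms are spectral unless marked otherwise, and $\lambda_i$ denotes the $i$th largest eigenvalue.

### S1 | Preliminaries

Let $m(z)=\int(x-z)^{-1}\rho(dx)$ for $\operatorname{Im}z>0$. Then $m^2+zm+1=0$, $|m|\le1$ and $\operatorname{Im}(1/m)\le-\operatorname{Im}z$. The measure $\pi_t$ has Stieltjes transform $tm/(1+tm)$. Indeed, the boundary values give the density in Equation (7), and the pole at $m=-1/t$, present for $t>1$, gives the atom.

Let $P_r(x)$ be the Chebyshev polynomial of the second kind of degree $r$, evaluated at $x/2$. These polynomials are orthonormal for $\rho$, and $\sum_rP_r(x)t^r=(1-tx+t^2)^{-1}$ for $|t|<1$. By the symmetry $t\mapsto1/t$, and by continuity at $t=1$,
$$\int_{[-2,2]}P_r\,d\pi_t=\min(t,1/t)^{r+1}.\tag{S1}$$

For $t\le1$ and $|x|\le2$, we have $1-tx+t^2\ge\max\{t(2-x),(1-t)^2\}\ge(2-x)/16$. An atom in $[2,2+\zeta]$ with $\zeta\le1$ has mass at most $\sqrt{5\zeta}$ and requires $t\le3$. Hence, for all $t>0$,
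$$\pi_t([2-\zeta,2+\zeta])\le C\sqrt\zeta\,\min(t,1/t),\qquad0<\zeta\le1.\tag{S2}$$

We also use the Hanson–Wright inequality (Rudelson & Vershynin, 2013), combined with a $1/4$-net of the sphere. If $\Gamma$ is a standard Gaussian matrix with $r$ columns and $M$ is a fixed real or complex symmetric matrix, then with probability at least $1-4e^{-s}$,
$$\|\Gamma^TM\Gamma-(\operatorname{tr}M)I_r\|\le C\{\|M\|_F\sqrt{r+s}+\|M\|(r+s)\}.\tag{S3}$$

In S1–S3, rescale so that $\tau=1$, put $t_j=l_j/\tau$, and express vectors in the eigenbasis of $\Sigma$. Then $X/\sqrt n=(Y_1T_1^{1/2},Y_0T_0^{1/2})$. Here $T_1$ and $T_0$ are diagonal and contain the first $k$ and the remaining $t_j$, and $(Y_1,Y_0)$ has independent $N(0,1/n)$ entries. We have
$$H=H_0+Y_1T_1Y_1^T,\qquad H_0=Y_0T_0Y_0^T-\kappa I_n,$$
with $\operatorname{tr}T_0^2=n$, $\|T_0\|\le\delta$, $\kappa\ge1/\delta$ and $\delta\ge n^{-1/2}$.

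Set $\eta=\delta^{1/6}$ and $\mathcal D=\{x+i\eta:|x|\le L\}\cup\{i\}$. Let $R_0=(H_0-z)^{-1}$ and $m_0=n^{-1}\operatorname{tr}R_0$.

**Lemma 1.** *Under Condition 1:*

*(i) $\|H_0\|\le C_0$ w.h.p., for a constant $C_0\ge3$;*

*(ii) $\lambda_1(H_0)\le2+o_p(1)$;*

*(iii) $\sup_{\mathcal D}|m_0-m|=O_p(\delta\eta^{-3})$, and the empirical spectral law of $H_0$ converges weakly to $\rho$ in probability.*

*Proof.* Part (i) is (S3) with $M=T_0/n$ and $r=s=n$. For $J=Y_0T_0^2Y_0^T$, integrating the tail in (S3) gives $E\|J-I_n\|\le C\delta$.

For (ii), we use a Gaussian comparison in the manner of Gordon (1985). Write
$$\lambda_1(H_0)+\kappa=\max_{\|e\|=1,\;s}\{2e^TY_0s-s^TT_0^{-1}s\}.$$
Compare this with the process $2\gamma^Ts+2\|s\|\gamma'^Te-s^TT_0^{-1}s$, where $\gamma$ and $\gamma'$ have independent $N(0,1/n)$ entries. The means agree. The increment variance of the second process exceeds that of the first by $4/n$ times
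$$(\|s\|-\|s'\|)^2+2(\|s\|\|s'\|-s^Ts')(1-e^Te')\ge0.$$
By the Sudakov–Fernique inequality for processes with equal means (Vitale, 2000), the second has the larger expected maximum. Using $2\|s\|\gamma'^Te\le\|s\|^2+\|\gamma'\|^2$ and maximizing over $s$,
$$E\lambda_1(H_0)\le1+\frac1n\sum_{j>k}\frac{t_j}{1-t_j}-\kappa\le1+\frac1{1-\delta}.$$
The Gaussian Poincaré inequality gives $\operatorname{var}\lambda_1(H_0)\le4E\|J\|/n$, and (ii) follows.

For (iii), let $\operatorname{Im}z\ge\eta$. Integration by parts in a column $y_j$ of $Y_0$ gives
$$E\,y_j^TR_0y_j=E\{m_0-t_jm_0\,y_j^TR_0y_j-n^{-1}t_j\,y_j^TR_0^2y_j\}.$$
Multiply by $t_j/n$ and sum over $j>k$. The terms in $\kappa$ cancel, leaving
$$1+zEm_0=-E\{m_0\,n^{-1}\operatorname{tr}(R_0J)\}-n^{-2}E\operatorname{tr}(R_0^2J).$$
The gradient of $m_0$ in $Y_0$ is $-2n^{-1}R_0^2Y_0T_0$, so $E|m_0-Em_0|^2\le Cn^{-2}\eta^{-4}$. It follows that $\bar m=Em_0$ satisfies
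$$|\bar m-m|\,|\bar m-1/m|=|1+z\bar m+\bar m^2|\le C\delta\eta^{-2}.$$
As $|\bar m-1/m|\ge\eta$, we obtain $|\bar m-m|\le C\delta\eta^{-3}$. Taking fixed $z$ gives the weak convergence.

Finally, take a grid of $O(n)$ points in $\mathcal D$ with spacing $O(1/n)$. By the variance bound, the largest deviation of $m_0$ from $\bar m$ on the grid is $O_p(n^{-1/2}\eta^{-2})$. Both $m_0$ and $m$ are $\eta^{-2}$-Lipschitz, which extends the bound to $\mathcal D$. ∎

### S2 | Proof of Theorem 3

*Step 1: Isolating the direction.* Fix $w=(w_1,w_0)\in\mathcal V$, split as $(T_1,T_0)$ is, and put $Q=w^TAw$. Write $T_0^{1/2}w_0=s_0v$ with $\|v\|=1$. Define
$$\tilde Y=(Y_1,Y_0v),\qquad\tilde T=\operatorname{diag}(t_1,\dots,t_k,0),\qquad b=(T_1^{1/2}w_1,s_0).$$
Then $Xw/\sqrt n=\tilde Yb$ and $H=H_0+\tilde Y\tilde T\tilde Y^T$.

Let $\Pi=I-vv^T$. The matrix $H_v=Y_0\Pi T_0\Pi Y_0^T-\kappa I_n$ is independent of $\tilde Y$. Outside an event of probability $2e^{-cn}$, we have $\|Y_0v\|\le2$ and $\|Y_0T_0v\|\le2\delta$. Expanding $T_0-\Pi T_0\Pi$ then gives $\|H_0-H_v\|\le12\delta$.

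Apply (S3) conditionally on $H_v$, with $\Gamma=\sqrt n\tilde Y$, $r=k+1$ and $s=6\log p$. Use it for $M=I_n/n$, and for $M=(H_v-z)^{-1}/n$ at each grid point. Take a union bound over $\mathcal V$ and the grid. Replacing $H_v$ by $H_0$ changes the resolvent by at most $12\delta\eta^{-2}$. With Lemma 1(iii), we obtain, uniformly over $w\in\mathcal V$ and $z\in\mathcal D$,
$$\|\tilde Y^T\tilde Y-I\|=O_p(\delta),\qquad\|\tilde Y^TR_0\tilde Y-mI\|=O_p(\delta\eta^{-3}).\tag{S4}$$

*Step 2: Adding the factors.* On $\mathcal D$ we have $|m|\ge c$, so $\Delta=(\tilde Y^TR_0\tilde Y)^{-1}-m^{-1}I$ has norm $O_p(\delta\eta^{-3})$. Put $N=(m^{-1}I+\tilde T)^{-1}$. For every $t\ge0$,
$$|m^{-1}+t|\ge c\eta(1+t).$$
For bounded $t$ this follows from the imaginary part, and for large $t$ from $|m^{-1}|\le C$. In particular, $\|N\Delta\|=o_p(1)$. The resolvent identity gives
$$\tilde Y^T(H-z)^{-1}\tilde Y=(N^{-1}+\Delta)^{-1}=N-N\Delta(I+N\Delta)^{-1}N.$$

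The error term carries a factor $N$ on each side, and this makes it relative. Denoting the coordinates of $w$ by $w_{[j]}$,
$$\|Nb\|^2\le C\eta^{-2}\Big\{\sum_{j\le k}\frac{t_jw_{[j]}^2}{(1+t_j)^2}+s_0^2\Big\}\le C\eta^{-2}Q.$$
Moreover, $b^TNb$ differs from $\sum_{j\le p}w_{[j]}^2\,t_jm/(1+t_jm)$ by at most $2\delta s_0^2\le2\delta Q$.

Let $\pi^w$ be the measure defined by $\pi^w(f)=n^{-1}w^TX^Tf(H)Xw$, and let $\bar\pi^w=\sum_jw_{[j]}^2\pi_{t_j}$. We have shown that their Stieltjes transforms differ by $O_p(\delta\eta^{-5})Q=O_p(\eta)Q$, uniformly on $\mathcal D$ and $\mathcal V$.

*Step 3: Smoothing.* Since $m(i)$ is purely imaginary, taking imaginary parts at $z=i$ shows that both measures integrate $(1+x^2)^{-1}$ to $O_p(1)Q$.

Let $f_\eta$ be the convolution of $f$ with the Cauchy density of scale $\eta$. The Lipschitz bound for $|x|\le2L$, and the support of $f$ for $|x|>2L$, give
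$$|f(x)-f_\eta(x)|\le\frac{C\eta\log(1/\eta)}{1+x^2}.$$
The integral of $f_\eta$ against either measure equals $\pi^{-1}\int_{-L}^Lf(x)\operatorname{Im}S(x+i\eta)\,dx$, where $S$ is the Stieltjes transform of that measure. Hence
$$|\pi^w(f)-\bar\pi^w(f)|=O_p\{\eta\log(1/\eta)\}Q=O_p(\delta^{1/7})Q,$$
uniformly in $f$ and $w$. ∎

### S3 | Proofs of Theorems 1 and 2 and Corollary 1

*Proof of Theorem 1.* Fix $0<\zeta<1/2$. The matrix $H-H_0$ is positive semidefinite of rank at most $k$. By interlacing and Lemma 1, w.h.p.
$$\lambda_n(H)\ge-C_0,\qquad\lambda_{k+1}(H)\le2+\zeta,\qquad\lambda_{\bar d+1}(H)>2-\zeta.$$
The last inequality uses $\bar d=o(n)$ and $\rho((2-\zeta,2])>0$.

Choose compactly supported trapezoids $f_\pm$ with values in $[0,1]$ as follows. The function $f_-$ equals one on $[-C_0,2-2\zeta]$ and vanishes above $2-\zeta$. The function $f_+$ equals one on $[-C_0,2+\zeta]$ and vanishes above $2+2\zeta$. Simultaneously for all $k\le d\le\bar d$,
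$$f_-(H)\preceq U_{\rm II}U_{\rm II}^T\preceq f_+(H).$$
By (S1) and (S2), $\pi_t(f_\pm)=\{1+O(\sqrt\zeta)\}\min(t,1/t)$ uniformly in $t$. Apply Theorem 3 and then let $\zeta\to0$. This proves the first assertion for PIS.

The retained singular values satisfy $\mu_i^2/n=\kappa+O(1)=\kappa\{1+O(\delta)\}$. Thus $W_d^{\rm PPIS}$ lies between $(1\pm C\delta)W_d^{\rm PIS}$ in the positive semidefinite order, which proves the assertion for PPIS.

For $d=0$, Lemma 1(i) places $XX^T/n$ between $(1\pm C\delta)(\kappa I+\tilde Y\tilde T\tilde Y^T)$. Also,
$$\tilde Y^T(\kappa I+\tilde Y\tilde T\tilde Y^T)^{-1}\tilde Y=\{\kappa(\tilde Y^T\tilde Y)^{-1}+\tilde T\}^{-1}.$$
By (S4),
$$w^TX^TW_0^{\rm PPIS}Xw=\{1+O_p(\delta)\}\,\kappa\, b^T(\kappa I+\tilde T)^{-1}b=\{1+O_p(\delta)\}\,w^TBw.$$

The entrywise statements follow by polarization with the vectors $e_i/\sqrt{A_{ii}}\pm e_j/\sqrt{A_{jj}}$, or their analogues for $B$. Here $e_i$ refers to the original coordinates. ∎

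*Proof of Theorem 2.* If $\beta\ne0$, polarize with $e_j/\sqrt{A_{jj}}\pm\beta/\sqrt{\beta^TA\beta}$ to obtain
$$x_{(j)}^TWX\beta=(A\beta)_j+o_p(1)\sqrt{A_{jj}\,\beta^TA\beta},$$
uniformly in $j$. The denominator in (1) is $\{1+o_p(1)\}A_{jj}$, and $|(A\beta)_j|\le\sqrt{A_{jj}\beta^TA\beta}$. This handles the conditional mean.

The conditional variance is $\sigma^2x_{(j)}^TW^2x_{(j)}/(x_{(j)}^TWx_{(j)})^2$. All nonzero eigenvalues of $W$ equal $\{1+o_p(1)\}/n$, which gives the stated variance. A Gaussian maximal inequality and $\log p=o(n)$ complete the proof. For $W_0^{\rm PPIS}$, use $\|W\|\le\{1+o_p(1)\}/n$ in the same argument. ∎

*Proof of Corollary 1.* Return to the original scale. In model (5), the Cauchy–Schwarz inequality gives
$$\max_{i,j}|(A-I_p)_{ij}|\le\tau\nu,\qquad\max_{i,j}|(B-I_p)_{ij}|\le\kappa\nu+1/\kappa.$$
Part (a) follows from Theorems 1 and 2.

For (b), we have $W_k^{\rm PPIS}\preceq W_d^{\rm PPIS}\preceq W_0^{\rm PPIS}$. Apply Theorem 1 to both bounds at $e_i$ and $e_i\pm e_j$. This shows that $X^TW_d^{\rm PPIS}X-I_p$ tends to zero entrywise. Since $\|\beta\|_1=O(1)$, the conditional biases vanish uniformly, and the noise is bounded as in Theorem 2. ∎

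### S4 | Proof of Theorem 4

*Part (a).* Put $G=XX^T$ and $\theta=1-1/l$. The density of $X$ is proportional to $\exp(-\operatorname{tr}G/2+\theta\|Xu\|^2/2)$. Given $G$, fix $U$ and $D$. Then $V$ has density proportional to $\exp(\theta\|DV^Tu\|^2/2)$ with respect to Haar measure.

Consequently, $V^Tu$ is distributed as the first $n$ coordinates of a unit vector $\xi\in\mathbf R^p$ with density proportional to $\exp(\theta\sum_i\mu_i^2\xi_i^2/2)$, where $\mu_i=0$ for $i>n$. Let $\alpha_i=E(\xi_i^2\mid G)$. The mixed second moments vanish by sign symmetry.

Invariance under orthogonal maps fixing $u$ gives the stated form of $E(X^TWX\mid G)$. With $\omega_i=\mu_i^2(U^TWU)_{ii}\ge0$,
$$c_Wa_W=\sum_{i\le n}\omega_i\alpha_i,\qquad(p-1)c_W=\sum_{i\le n}\omega_i(1-\alpha_i).$$
Thus $c_W>0$ and $a_W\ge(p-1)\min_{i\le n}\alpha_i$.

Integrate $\xi_i\xi_j$ by parts along rotations in the $(i,j)$ plane. This gives
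$$\alpha_i-\alpha_j=\theta(\mu_i^2-\mu_j^2)E(\xi_i^2\xi_j^2\mid G).$$
Summing over $j\le p$ yields the exact identity
$$1=(p-\theta\mu_i^2)\alpha_i+\theta E(\xi_i^2\|Xu\|^2\mid G).\tag{S5}$$

Fix $\zeta>0$. Since $\|Xu\|^2\sim l\chi_n^2$, $l\le p$ and $\log p=o(n)$,
$$E\big[\|Xu\|^2\,1\{\|Xu\|^2>(1+\zeta)nl\}\big]\to0.$$
The last term of (S5) is therefore at most $(1+\zeta)nl\alpha_i+o_p(1)$, uniformly in $i$.

The extreme singular values of an $n\times q$ standard Gaussian matrix with $q\ge n$ lie within $\sqrt q\pm(\sqrt n+s)$ with probability at least $1-2e^{-s^2/2}$ (Davidson & Szarek, 2001). Apply this to the restriction of $X$ to $u^\perp$. As $p-1=n\tau^2$, we get $\mu_n^2\ge p-1-2(1+\zeta)n\tau$ w.h.p. Substitution in (S5) gives
$$1-o_p(1)\le\alpha_i\{1+(1+\zeta)n(\tau^2/l+2\tau+l)\}.$$
Now $n(\tau^2/l+2\tau+l)=(p-1)(1+l/\tau)^2/l\to\infty$. Letting $\zeta\to0$ proves (a).

*Part (b).* By (a), $a_W\ge\tau/7$ w.h.p., so $r=(a_W-1)/(g+a_W-1)\ge c$. Put $q=x_{(1)}^TWx_{(1)}+x_{(2)}^TWx_{(2)}$. Then
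$$rE(q\mid G)=2E(x_{(1)}^TWx_{(2)}\mid G)\le E(|\hat r|\,q\mid G).$$
By the Cauchy–Schwarz inequality, it suffices to show that $E(q^2\mid G)\le C\{E(q\mid G)\}^2$ w.h.p.

Write $e_1=g^{-1/2}u+(1-1/g)^{1/2}v$, with $v\perp u$ a unit vector, and let $\Xi=(V^Tu,V^Tv)$. By the density of a corner of a Haar matrix (Eaton, 1989), the conditional density of $\Xi$ on $\{\|\Xi\|<1\}$ is proportional to
$$\det(I_2-\Xi^T\Xi)^{(p-n-3)/2}\exp(\theta\|D\Xi e_1\|^2/2).$$
The function
$$\log\det(I_2-\Xi^T\Xi)+\|\Xi\|_F^2=-\sum_{j\ge2}j^{-1}\operatorname{tr}(\Xi^T\Xi)^j$$
is concave, because powers of Schatten norms are convex. The density is thus log-concave if $\theta\mu_1^2\le p-n-3$.

This holds w.h.p. Indeed, the singular value bound and $\|Xu\|^2=\{1+o_p(1)\}n\tau/4$ give $\mu_1^2\le p+2.3n\tau$. Since $\theta=1-4/\tau$, we have $\theta\mu_1^2\le p-1.7n\tau$.

Hence $x_{(1)}$, a linear image of $\Xi$, is conditionally log-concave, and so is $x_{(2)}$ by symmetry. By Borell's (1974) lemma, every seminorm $\|\cdot\|_*$ of a log-concave vector satisfies $E\|x\|_*^4\le C(E\|x\|_*^2)^2$ with a universal $C$. Taking $\|x\|_*^2=x^TWx$ completes the proof. ∎

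### S5 | Proof of Theorem 5

Let $K=\lfloor c_1\log n\rfloor$, and let $\mathcal T_K$ be the Chebyshev polynomial of the first kind. Define
$$\phi(t)=\frac{1-\mathcal T_K(1-t)}{K^2}=\sum_{r=0}^{K-1}a_rt^{r+1}.$$
On $[0,2]$, we have $0\le\phi\le2/K^2$ and $\phi(t)=t+O(K^2t^2)$. Also $\sum_r|a_r|\le\mathcal T_K(2)\le4^K$.

Let $\chi$ be the trapezoid that equals one on $[-2,2]$ and vanishes outside $[-5/2,5/2]$. Set
$$f=\chi\sum_{r<K}a_rP_r.$$
Its supremum and Lipschitz constant are at most $C^K$. Choose $c_1$, depending only on $h$, so that $C^K\le n^{h/20}$.

By (S1), $\pi_t(f)=\phi(t)$ for $t\le1$. For $t>1$, the identity $(t-1/t)P_r(t+1/t)=t^{r+1}-t^{-r-1}$ gives
$$\pi_t(f)=\{1-\chi(t+1/t)\}\phi(1/t)+\chi(t+1/t)\phi(t).$$
The second term vanishes for $t\ge2$. Hence $0\le\pi_t(f)\le2/K^2$ for every $t>0$, whereas $\tau\pi_{1/\tau}(f)=1+O(K^2/\tau)\to1$. Therefore
$$\max_{i,j}|(A_f-I_p)_{ij}|\le2\nu\tau/K^2+o(1)\to0.$$

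The assumptions give $\delta=O(n^{-h/2})$ and $\max_jA_{jj}\le1+\nu\tau=O(\log^2n)$. Theorem 3 and polarization then yield
$$\max_{i,j}|(X^TWX-A_f)_{ij}|=O_p(n^{h/20-h/14}\log^2n)=o_p(1).$$

It remains to bound the noise. We have $f^2\le n^{h/10}f_1$, where $f_1$ is a fixed trapezoid equal to one on $[-5/2,5/2]$ and supported in $[-3,3]$. Since $\pi_t(f_1)\le C\min(t,1/t)$, Theorem 3 gives
$$\max_j\operatorname{var}(x_{(j)}^TW\varepsilon\mid X)=O_p(n^{h/10-1}\log^2n).$$
Multiplied by $\log p\le n^{1-h}$, this tends to zero. Thus $\max_j|x_{(j)}^TW\varepsilon|=o_p(1)$, and $W$ succeeds. ∎

## REFERENCES

Bai, J., & Ng, S. (2023). Approximate factor models with weaker loadings. *Journal of Econometrics*, 235, 1893–1916.

Baik, J., & Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. *Journal of Multivariate Analysis*, 97, 1382–1408.

Benaych-Georges, F., & Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics*, 227, 494–521.

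Bloemendal, A., Knowles, A., Yau, H.-T., & Yin, J. (2016). On the principal components of sample covariance matrices. *Probability Theory and Related Fields*, 164, 459–552.

Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik*, 12, 239–252.

Ćevid, D., Bühlmann, P., & Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. *Journal of Machine Learning Research*, 21(232), 1–41.

Davidson, K. R., & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the geometry of Banach spaces* (Vol. 1, pp. 317–366). North-Holland.

Dereziński, M., Liang, F., Liao, Z., & Mahoney, M. W. (2020). Precise expressions for random projections: Low-rank approximation and randomized Newton. *Advances in Neural Information Processing Systems*, 33.

Eaton, M. L. (1989). *Group invariance applications in statistics*. Institute of Mathematical Statistics.

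Fan, J., Ke, Y., & Wang, K. (2020). Factor-adjusted regularized model selection. *Journal of Econometrics*, 216, 71–85.

Fan, J., Liao, Y., & Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society: Series B*, 75, 603–680.

Fan, J., & Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B*, 70, 849–911.

Feldman, M. J. (2023). Spiked singular values and vectors under extreme aspect ratios. *Journal of Multivariate Analysis*, 196.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50, 265–289.

Jia, J., & Rohe, K. (2012). Preconditioning to comply with the irrepresentable condition. arXiv:1208.5584.

Knowles, A., & Yin, J. (2017). Anisotropic local laws for random matrices. *Probability Theory and Related Fields*, 169, 257–352.

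Kong, W., & Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, 31.

Noiry, N. (2021). Spectral measures of spiked random matrices. *Journal of Theoretical Probability*, 34, 923–952.

Nouraie, M., & Muller, S. (2026). Decorrelation before variable selection: Left and right transforms and their trade-off. arXiv:2611.20420.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica*, 17, 1617–1642.

Rudelson, M., & Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18(82), 1–9.

Vitale, R. A. (2000). Some comparisons for Gaussian processes. *Proceedings of the American Mathematical Society*, 128, 3043–3046.

Wang, H. (2012). Factor profiled sure independence screening. *Biometrika*, 99, 15–28.

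Wang, X., & Leng, C. (2016). High dimensional ordinary least squares projection for screening variables. *Journal of the Royal Statistical Society: Series B*, 78, 589–611.

Zhao, N., Xu, Q., Tang, M.-L., Jiang, B., Chen, Z., & Wang, H. (2020). High-dimensional variable screening under multicollinearity. *Stat*, 9, e272.
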